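# A Short Proof of the PAC-MDP Bound for Model-Based Reinforcement Learning with Non-Markovian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards depend on the history through an automaton, a learner can estimate the environment and the automaton separately. Trapasso, Iocchi and Patrizi built QR-Max on this idea and stated a PAC-MDP bound for it, whose proof defers to the classical escape-event analysis of R-Max. We give a one-page proof from Hoeffding's and Markov's inequalities. The amount by which the agent overestimates its own value obeys a one-step drift inequality, and a telescoping product bounds its sum over all time. The argument uses no truncated horizon, coupled trajectories or blocks of time, and it removes both logarithmic factors that multiply the sample count. The original paper describes its optimistic update in two ways, presented as equivalent. We prove the bound for the absorbing-state description, on which that paper bases its analysis, and show that it is false for the other.

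## 1 Introduction

Many Reinforcement Learning (RL) tasks reward a sequence of events, such as collecting an item and then delivering it. Non-Markovian Reward Decision Processes (NMRDPs) model such tasks, commonly by running a finite automaton beside a Markovian environment [Bacchus et al., 1996; Toro Icarte et al., 2022]. The algorithm QR-Max [Trapasso et al., 2025] learns the two parts separately. With environment states $S$, actions $A$, automaton states $Q$ and sample thresholds $m_E,m_Q$, it stores at most

$$U=|S||A|m_E+|S||Q|m_Q$$

samples. The main result of that paper (Theorem 3 there) is that, with probability at least $1-\delta$, the greedy policy fails to be $\epsilon$-optimal on only $O((HU/p)\log(U/\delta))$ steps. For discount $\gamma$ and reward bound $R_{\max}$, the parameters are

$$p=\frac{\epsilon(1-\gamma)}{2R_{\max}},\qquad H=\left\lceil\frac{\ln(1/p)}{1-\gamma}\right\rceil .$$

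We show that this result follows from looking one step ahead. Let $Y_t$ be the amount, beyond a small tolerance, by which the agent overestimates its value at time $t$. An overestimate must be explained either by a chance of storing a sample now or by a larger overestimate at the next step. Since only $U$ samples are ever stored, $\sum_tY_t$ is small. This gives the explicit bound $2(U+\ln(4/\delta))/(p(1-\gamma))$.

The proof covers deterministic and stochastic automata and truncated value iteration. It applies both to the current greedy policy and to the non-stationary policy the learner actually follows.

## 2 Related Work

Two lines of analysis bear on our argument. The first is the escape-event method [Kearns and Singh, 2002; Brafman and Tennenholtz, 2002; Kakade, 2003], made into a general theorem by Strehl et al. [2006, Proposition 1; 2009]. It is the closest earlier proof, and the one that Trapasso et al. invoke. It compares the true process with a known-state MDP over $H$ steps, shows that a poor policy is likely to leave the known set within that time, and counts the attempts to leave. Li [2009] already obtains an additive $\log(1/\delta)$ term by this method. Counting samples per factor goes back to Kearns and Koller [1999].

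The second line works with Bellman errors. Regret analyses of discounted MDPs sum a one-step recursion for the gap between optimistic and true values [He et al., 2021], paying for each switch when the policies evaluated are stationary [Ji and Li, 2023]. Their bounds grow with the length of the run. Zhang et al. [2021] clip small Bellman errors and Pazis et al. [2016] sum value gaps in excess of a tolerance. Both obtain PAC bounds, but still pass through a truncated horizon. We borrow the recursion and the subtracted tolerance from this line.

Our union bound over subsets is that of Weissman et al. [2003], and our optimism step is a standard Bellman-residual estimate [Williams and Baird, 1993]. Turning drift into a supermartingale is also classical [Hajek, 1982]. What we add is the particular product behind Lemma 3, which turns the recursion directly into a bound for the whole infinite run.

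## 3 Background

An NMRDP has states $x=(s,q)\in S\times Q$ and actions $a\in A$, all sets being finite. Action $a$ leads to $x'=(s',q')$ and pays $r\in[0,R_{\max}]$, where

$$s'\sim P_E(\cdot\mid s,a),\qquad q'\sim P_Q(\cdot\mid q,s'),\qquad r=R_E(s,a,s')+R_{\mathcal A}(q,s',q').$$

The discount is $\gamma\in[0,1)$. Dividing the rewards and $\epsilon$ by $V_{\max}=R_{\max}/(1-\gamma)$, **we assume $V_{\max}=1$**. Rewards then lie in $[0,1-\gamma]$, values lie in $[0,1]$, and $p=\epsilon/2$. Every policy is $1$-optimal, so we take $\epsilon,\delta\in(0,1)$.

A *table* is a function $f:S\times Q\times A\to[0,1]$, and $V_f(x)=\max_af(x,a)$. The optimal action-value table $f^*$ and the optimal value $V^*=V_{f^*}$ satisfy $f^*(x,a)=\mathbb E[r+\gamma V^*(x')\mid x,a]$.

At step $t=0,1,\dots$ the agent is in state $x_t$ and holds a table $f_t$. Write $V_t=V_{f_t}$. The agent plays $a_t=\pi_t(x_t)$, where $\pi_t$ is greedy for $f_t$ with ties broken by a fixed rule. Let $\mathbb E_t$ denote expectation given the history $\mathcal F_t$ up to $x_t$. Fix either definition of the agent's value:

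$$W_t=V^{\pi_t}(x_t)\qquad\text{or}\qquad W_t=\mathbb E_t\sum_{k\ge0}\gamma^kr_{t+k}.$$

Step $t$ is a *mistake* if $V^*(x_t)-W_t>\epsilon$. An algorithm is *PAC-MDP* if, with probability at least $1-\delta$, its number of mistakes is polynomial in $|S|,|A|,|Q|,1/\epsilon,1/\delta$ and $1/(1-\gamma)$.

We use one concentration result [Hoeffding, 1963]: the average of $m$ independent $[0,1]$-valued variables exceeds its expectation by more than $u>0$ with probability at most $e^{-2mu^2}$.

## 4 Bounding Mistakes by One-Step Drift

### 4.1 QR-Max Algorithm

QR-Max stores the first $m_E$ outcomes of each pair $(s,a)$ and the first $m_Q$ outcomes of each pair $(q,s')$. A pair whose store is full is *known*, and its empirical distribution $\widehat P_E$ or $\widehat P_Q$ never changes again. The table starts at $f_0\equiv1$. Whenever a pair becomes known, the table receives $T\ge1$ sweeps of value iteration.

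Let $I_t=1$ if $(s_t,a_t)$ or $(q_t,s_{t+1})$ is unknown at the start of step $t$, and $I_t=0$ otherwise. A step with $I_t=0$ changes neither the stores nor the table. A step with $I_t=1$ stores a sample, so on every run

$$\sum_tI_t\le U.\tag{1}$$

**Optimistic Backup.** A transition through an unknown pair is sent to an absorbing state worth $V_{\max}=1$. The backup target of a transition $(x,a,x')$ is therefore

$$z_f=\begin{cases}1&\text{if $(s,a)$ or $(q,s')$ is unknown,}\\ r+\gamma V_f(x')&\text{otherwise.}\end{cases}\tag{2}$$

With the stores as they stand at the start of step $t$, let $(\widehat{\mathcal T}_tf)(x,a)$ be the mean of $z_f$ under $\widehat P_E,\widehat P_Q$. The distributions assigned to unknown pairs do not matter. Let $(\mathcal T_tf)(x,a)$ be the mean of $z_f$ under the true $P_E,P_Q$. Both operators map tables to tables and are $\gamma$-contractions in the sup norm.

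A sweep applies $\widehat{\mathcal T}_t$. Wherever all the pairs involved are known, this is exactly the backup in Equation (3) of Trapasso et al. Elsewhere it is our formalization of the absorbing-state description on which they base their analysis. Section 5 treats their other description.

### 4.2 Theoretical Guarantees

Put $\beta=(1-\gamma)\epsilon/4$. Choose $T$ and $\ell_1$ tolerances $\xi_E,\xi_Q$ such that

$$\tfrac12(\xi_E+\xi_Q)+\gamma^T\le\beta,\tag{3}$$

and take the usual concentration thresholds

$$m_E\ge\frac2{\xi_E^2}\ln\frac{4|S||A|2^{|S|}}\delta,\qquad m_Q\ge\frac2{\xi_Q^2}\ln\frac{4|S||Q|2^{|Q|}}\delta.\tag{4}$$

For a deterministic automaton, $m_Q=1$ and $\xi_Q=0$ may be used instead.

Condition (3) is the error budget of the original theorem,

$$\frac{2\bigl(\xi_R+\gamma V_{\max}(\xi_E+\xi_Q)\bigr)}{1-\gamma}+\eta_{\rm VI}\le\epsilon,$$

with its two unspecified terms made explicit. We take $\xi_R=R_{\max}(\xi_E+\xi_Q)$ for the reward error induced by the transition estimates, and $\eta_{\rm VI}=4\gamma^TV_{\max}/(1-\gamma)$ for the truncation error.

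Call step $t$ *accurate* if $\|f_t-\mathcal T_tf_t\|_\infty\le\beta$. Define the *overestimate*

$$Y_t=\begin{cases}\bigl(V_t(x_t)-W_t-\epsilon/4\bigr)^+&\text{if step $t$ is accurate,}\\0&\text{otherwise.}\end{cases}$$

It lies in $[0,1]$ and is $\mathcal F_t$-measurable.

**Lemma 1 (One-Step Accuracy).** *With probability at least $1-\delta/2$, every step is accurate.*

**Lemma 2 (Drift of the Overestimate).** *An accurate step that is a mistake has $Y_t>p$. Moreover, at every step,*

$$Y_t\le\mathbb E_t\bigl[I_t+\gamma(1-I_t)Y_{t+1}\bigr].\tag{5}$$

**Lemma 3 (Total Overestimate).** *Let $Y_t\in[0,1]$ be $\mathcal F_t$-measurable and $I_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable. If (1) and (5) hold, then with probability at least $1-\delta/2$,*

$$\sum_{t\ge0}Y_t\le\frac2{1-\gamma}\Bigl(U+\ln\frac4\delta\Bigr).$$

**Theorem 4 (PAC-MDP Bound).** *Under (3) and (4), with probability at least $1-\delta$, the number of mistakes of QR-Max is at most*

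$$\frac{2\bigl(U+\ln(4/\delta)\bigr)}{p(1-\gamma)}\;\le\;\frac{9HU}p\ln\frac U\delta.\tag{6}$$

*In particular, QR-Max is PAC-MDP.*

*Proof Outline.* By Lemmas 1 and 2, each mistake contributes more than $p$ to the sum bounded in Lemma 3. Inequality (5) is the difference of two Bellman equations. It says that the ratio $2^{-I_t}(2-\gamma Y_{t+1})/(2-Y_t)$ has conditional mean at most one, and multiplying these ratios proves Lemma 3.

**Escape-Event Comparison.** The classical proof needs a simulation lemma, a truncation estimate, a coupling of $H$-step trajectories, and a tail bound for dependent escape attempts. Here Lemma 2 does the work of the first three, and Markov's inequality does the work of the fourth. Inequality (5) also holds whether or not the estimates are good. We therefore never condition on the event of Lemma 1, which depends on future samples.

Appendix A contains the full proof.

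## 5 Variants of QR-Max: Episodes, Random Rewards and Frozen Entries

Nothing in this section is needed for Theorem 4.

### Episodes

Suppose that some states are terminal and trigger a reset. Index the tables by non-terminal states, end returns at termination, and give terminal successors value $0$ in (2) and in the Bellman equations. The algorithm can do this because a terminal state enters an empirical backup only after it has been observed.

After a terminal transition, let $x_{t+1}$ be the reset state, with $I_t$ still referring to the transition itself. In the proof of Lemma 2, the term $V_{t+1}(x_{t+1})-W_{t+1}$ is then replaced by $0$, which is still at most $Y_{t+1}+\epsilon/4$. Theorem 4 is unchanged.

### Random Rewards

Suppose that the two reward components are drawn independently given their transitions, with sum always in $[0,R_{\max}]$. Regard each reward as part of the stored outcome.

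For each successor, the functions averaged in the proof of Lemma 1 are affine in the reward and take values in $[0,1]$. They are determined by their values at the two ends of each reward range. Hence, for each pair, they are convex combinations of at most $4^{|S|}$ or $4^{|Q|}$ fixed $[0,1]$-valued functions, a family closed under $g\mapsto1-g$.

Apply Hoeffding's inequality to these functions in place of indicators. Theorem 4 then holds with $4^{|S|},4^{|Q|}$ in (4), which at most doubles the thresholds. The choice $m_Q=1$ remains valid when the automaton and its rewards are deterministic.

### Frozen Entries

Call an entry $(s,q,a)$ *frozen* if $(s,a)$ is unknown, or if $(q,s')$ is unknown for some stored successor $s'$ of $(s,a)$. Trapasso et al. also describe their update as holding all frozen entries at $V_{\max}$, and call the two descriptions equivalent. They differ, because playing a frozen entry may have very little chance of producing a new sample.

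**Proposition 5 (Cost of Freezing).** *Suppose that frozen entries are held at $V_{\max}$.*

*(a) Let $\gamma=1/2$, $\epsilon=1/5$ and $\delta\le1/6$. For any thresholds, there is an NMRDP with $|S|=|A|=|Q|=2$ and a deterministic automaton on which at least $\lfloor m_E/(3\delta)\rfloor$ mistakes occur with probability greater than $\delta$.*

*(b) Under (3) and (4), on every NMRDP and with probability at least $1-2\delta$, the number of mistakes is at most $|S|^2|A|m_E/\delta$ times the left side of (6).*

In the setting of (a), standard thresholds are $O(\log(1/\delta))$, so the stated bound is $O(\log^2(1/\delta))$. That bound is therefore false for the freezing rule. By (b), the rule is still PAC-MDP, with a polynomial dependence on $1/\delta$. The proof is in Appendix B.

## 6 Conclusions

The PAC-MDP bound for QR-Max follows from one concentration estimate, one drift inequality and one telescoping product. The factorization enters only through Lemma 1 and the count (1), so taking a single automaton state gives a short analysis of ordinary R-Max as well. To retain the factorized bound, an implementation should assign the optimistic value to individual transitions as in (2), because freezing whole entries can trap the agent.

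## Appendix A: Complete Proof of the PAC-MDP Bound

### A.1 Proof of Lemma 1 (One-Step Accuracy)

Draw an independent sequence of outcomes for each pair in advance, and let the $k$th visit to the pair use the $k$th term. This does not change the law of the run. It also defines $\widehat P_E,\widehat P_Q$ for every pair, from the first $m_E$ or $m_Q$ terms.

For a pair $(s,a)$ and a set $B\subseteq S$, Hoeffding's inequality gives

$$\Pr\bigl[\widehat P_E(B\mid s,a)-P_E(B\mid s,a)>\xi_E/2\bigr]\le e^{-m_E\xi_E^2/2},$$

and likewise for automaton pairs. (A deterministic automaton is estimated exactly.) By (4) and a union bound, with probability at least $1-\delta/2$ all estimates are within $\xi_E/2$, respectively $\xi_Q/2$, of the truth in total variation.

Work on this event. Since $z_f\in[0,1]$, replacing $\widehat P_Q$ by $P_Q$ and then $\widehat P_E$ by $P_E$ gives

$$\|\widehat{\mathcal T}_tf-\mathcal T_tf\|_\infty\le\tfrac12(\xi_Q+\xi_E)\qquad\text{for all }t\text{ and }f.$$

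The operator $\widehat{\mathcal T}_t$ changes only when a pair becomes known, and is then applied $T$ times. So $f_t=(\widehat{\mathcal T}_t)^Tg$ for some table $g$; before any pair is known, take $g\equiv1$. By contraction,

$$\|f_t-\widehat{\mathcal T}_tf_t\|_\infty\le\gamma^T\|g-\widehat{\mathcal T}_tg\|_\infty\le\gamma^T.$$

Add the last two displays and use (3). ∎

### A.2 Proof of Lemma 2 (Drift of the Overestimate)

If step $t$ is not accurate, then $Y_t=0$ and there is nothing to prove. Assume it is accurate.

Let $d=\max_{x,a}(f^*(x,a)-f_t(x,a))^+$. Every transition satisfies $r+\gamma V^*(x')\le z_{f_t}+\gamma d$: in the first case of (2) the left side is at most $1$, and in the second we use $V^*\le V_t+d$. Averaging gives

$$f^*\le\mathcal T_tf_t+\gamma d\le f_t+\beta+\gamma d.$$

Hence $d\le\beta+\gamma d$, that is, $d\le\epsilon/4$. A mistake therefore has $Y_t\ge V^*(x_t)-W_t-\epsilon/2>p$.

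For (5), note that when $I_t=0$ we have $V_{t+1}=V_t$ and $\pi_{t+1}=\pi_t$, and step $t+1$ is accurate. Therefore

$$\begin{aligned}V_t(x_t)&\le\beta+\mathbb E_t\bigl[I_t+(1-I_t)\bigl(r_t+\gamma V_{t+1}(x_{t+1})\bigr)\bigr],\\ W_t&\ge\mathbb E_t\bigl[(1-I_t)(r_t+\gamma W_{t+1})\bigr].\end{aligned}$$

The first line is accuracy at the greedy entry $(x_t,a_t)$. The second is the Bellman equation for either version of $W_t$, with the nonnegative contribution of $\{I_t=1\}$ dropped. Subtract, and use $V_{t+1}(x_{t+1})-W_{t+1}\le Y_{t+1}+\epsilon/4$ on $\{I_t=0\}$:

$$V_t(x_t)-W_t\le\beta+\gamma\epsilon/4+\mathbb E_t\bigl[I_t+\gamma(1-I_t)Y_{t+1}\bigr].$$

Since $\beta+\gamma\epsilon/4=\epsilon/4$ and the expectation is nonnegative, (5) follows. ∎

### A.3 Proof of Lemma 3 (Total Overestimate)

Checking $I_t=0$ and $I_t=1$ separately, and then using (5), we get

$$\mathbb E_t\bigl[2^{-I_t}(2-\gamma Y_{t+1})\bigr]\le\mathbb E_t\bigl[2-I_t-\gamma(1-I_t)Y_{t+1}\bigr]\le2-Y_t.$$

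So the product

$$M_n=\prod_{t<n}\frac{2^{-I_t}(2-\gamma Y_{t+1})}{2-Y_t}=2^{-\sum_{t<n}I_t}\cdot\frac{2-\gamma Y_n}{2-\gamma Y_0}\cdot\prod_{t<n}\frac{2-\gamma Y_t}{2-Y_t}$$

has $\mathbb EM_n\le1$. On the right, the first factor is at least $2^{-U}$ by (1), and the second is at least $1/2$. For the third, $\ln(2-\gamma y)-\ln(2-y)\ge(1-\gamma)y/2$ for $y\in[0,1]$, because $\ln$ has slope at least $1/2$ on $[1,2]$. By monotone convergence,

$$\mathbb E\exp\Bigl(\frac{1-\gamma}2\sum_{t\ge0}Y_t\Bigr)\le2^{U+1}.$$

By Markov's inequality, the exponential exceeds $2^{U+2}/\delta$ with probability at most $\delta/2$. Take logarithms and use $\ln2<1$. ∎

### A.4 Proof of Theorem 4

With probability at least $1-\delta$, the conclusions of Lemmas 1 and 3 both hold. Every mistake then has $Y_t>p$ by Lemma 2, so there are at most $p^{-1}\sum_tY_t$ mistakes. This gives the left side of (6).

Since $p<1/2$, we have $2/(1-\gamma)\le3H$. Since $U\ge2$, we have $U+\ln(4/\delta)\le3U\ln(U/\delta)$. These give the right side of (6). Finally, the choice $\xi_E=\xi_Q=\beta/2$ with $\gamma^T\le\beta/2$ satisfies (3) and makes the least thresholds in (4) polynomial. ∎

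## Appendix B: Proofs for Frozen Entries

### B.1 Proof of Proposition 5(a)

Let $n=\lfloor m_E/(3\delta)\rfloor\ge2m_E$, and take $S=\{0,1\}$, $A=\{a,b\}$, $Q=\{q_0,q_1\}$. The run starts at $(0,q_0)$.

- In state $0$, action $b$ pays $1/4$ and stays.
- In state $0$, action $a$ pays nothing. It moves to state $1$ with probability $1/n$ and otherwise stays.
- From state $1$, both actions return to $0$ and pay nothing.
- The automaton pays nothing. It stays in $q_0$ until it reads state $1$, and is in $q_1$ from then on.

With $R_{\max}=1/2$ we have $V_{\max}=1$. The optimal value in state $0$ is $1/2$, while playing $a$ there earns at most $1/4$. Each such play is therefore a mistake.

Draw the outcomes of $(0,a)$ in advance. Consider the event that exactly one of the first $n$ outcomes is state $1$, and that it is among the first $m_E$. Its probability is

$$\frac{m_E}n\Bigl(1-\frac1n\Bigr)^{n-1}\ge\frac{3\delta}e>\delta.$$

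On this event, the entry $(0,q,a)$ for the current $q$ is frozen at $1$ until $a$ has been played $n$ times in state $0$. At first this is because $(0,a)$ is unknown. Afterwards $q=q_1$, state $1$ is a stored successor, and the pair $(q_1,1)$ has never been visited.

On the other hand, after $\max(m_E,m_Q)$ plays of $b$ at $(0,q)$, the entry $(0,q,b)$ is unfrozen and stays at most $1/4+\gamma=3/4$. The greedy agent therefore makes all $n$ plays of $a$. ∎

### B.2 Proof of Proposition 5(b)

Redefine $\widehat{\mathcal T}_tf$ and $\mathcal T_tf$ to equal $1$ on frozen entries. The proofs of Lemma 1 and of the first claim of Lemma 2 still apply.

Put $\kappa=\delta/(|S|^2|A|m_E)$. Each of the at most $|S||A|m_E$ environment samples lands on a successor of true probability below $\kappa$ with probability at most $|S|\kappa$. So, except with probability $\delta$, no such successor is ever stored. Add to the definition of an accurate step the requirement that none has been stored so far.

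If $(x_t,a_t)$ is not frozen, (5) holds as before, and hence also holds with $\kappa Y$ in place of $Y$. If it is frozen and the step is accurate, then $\mathbb E_tI_t\ge\kappa\ge\kappa Y_t$. Inaccurate steps have $Y_t=0$. Thus $\kappa Y$ satisfies (5) at every step. Apply Lemma 3 to $\kappa Y$ and conclude as in A.4. ∎
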